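\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{On the adversarial cost of interpolation in regression: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression estimator can fit noisy data exactly and still be minimax optimal under squared error. Peng and Yang (2026) showed that this can fail once an adversary perturbs future inputs, and they determined the minimax adversarial rate of interpolating estimators over H\"older classes. Their proof builds on a separate minimax theory of adversarial regression, and its consequences are worked out regime by regime. How much of this is needed? We give a short proof of the same rate for every smoothness level, dimension, attack radius and degree of interpolation. Apart from textbook inequalities, it uses only the metric entropy of a H\"older ball. The base estimator is least squares over a finite net of that ball, and it makes no use of the attack. The three interpolation regimes follow from a single integral. This integral also gives the exact order throughout the high interpolation regime and corrects a logarithmic factor in the moderate one.
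\end{abstract}

\noindent\textbf{KEY WORDS: Adversarial robustness, minimax risk, interpolation, metric entropy.}

\section{Introduction}\label{sec:intro}

Large neural networks are often trained until they reproduce their training responses, noise included. Under the usual squared error this need not be harmful: there are nonparametric estimators that pass through every observation and converge at the optimal rate \citep{BRT19,CST24}. They do so by confining the noise to narrow spikes, which a random test input seldom hits. An adversary who may move the test input, however, can aim at the spikes.

\citet{PY26} measured the resulting loss. Let the regression function be $\beta$-H\"older on $[0,1]^d$, let the adversary move inputs by at most $r$, and require the estimator to fit each of $n$ responses to within $\delta$. Their main result is that, for Gaussian errors $\xi_i$, the minimax adversarial risk has the order
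\begin{equation}\label{eq:intro}
r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}+\int_{[0,1]^d}\E\max_{i:\|X_i-x\|_p\le r}(|\xi_i|-\delta)_+^2\,dx .
\end{equation}

The work in their proof lies in two places. First, both bounds depend on \citet{PY25}. That paper supplies the lower bound by the first two terms of \eqref{eq:intro}. It also supplies a regularized piecewise local polynomial estimator, with bandwidth adapted to $r$, whose error is controlled uniformly over each attack ball. Second, the last term of \eqref{eq:intro} is evaluated by conditioning on the number of observations in a ball. This leads to covering arguments, Chernoff bounds, binomial expansions and estimates of Gaussian maxima, arranged differently in each range of $r$ and $\delta$. Can these two parts be avoided?

\subsection{Contributions}

We prove \eqref{eq:intro} under the original assumptions, without using any earlier result on adversarial risk. There are three simplifications.

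First, we choose the base estimator inside the H\"older ball. Its error is then a H\"older function, so the largest error over an attack ball exceeds the error at the center by $O(r^{1\wedge\beta})$, whatever the sample. Only the ordinary $L_2$-risk remains, and for least squares over a finite net this takes one exponential moment. No design matrix, bandwidth or smoothing step appears, and one interpolator is optimal for all $r$ and $p$ at once.

Second, the lower bound $r^{2(1\wedge\beta)}$ comes from a deterministic inequality applied to one explicit regression function, which is linear or a sine wave.

Third, we never count the observations in a ball. The maximum in \eqref{eq:intro} exceeds a given level exactly when one of $n$ independent events occurs, so its distribution is explicit. The three phase transition theorems of \citet{PY26} then take a few lines each. For bounded $\delta$, the last term of \eqref{eq:intro} has the order $\log(1+nr^d)$, which contains their three cases. The same calculation shows that their auxiliary bound for moderate $\delta$ needs an extra logarithmic factor (Remark~\ref{rem:correction}). This does not affect \eqref{eq:intro}.

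\subsection{Other related work}

\emph{Minimax risk under future attacks.} Without the interpolation constraint, the rate was found by \citet{PY24} in sup-norm and by \citet{PY25} in $L_q$; \citet{Hou26} treats Sobolev classes. Our bound on the attack term uses the principle behind Theorem~1 of \citet{PY24}: two inputs that can be moved to the same point cannot both be predicted well if their regression values differ. The closest earlier reduction of adversarial to ordinary $L_2$-risk is Proposition~4 of \citet{Peng26}. It takes an optimal base estimator as given and averages it over balls of radius $r$. Our estimator needs neither this step nor the value of $r$. That a Lipschitz predictor has adversarial risk close to its ordinary risk is a familiar observation \citep[see, e.g.,][]{RS22,LJWH23}. Our point is that it already yields the sharp rate in \eqref{eq:intro}, including the control needed at the training inputs.

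\emph{Classical tools.} Estimation over a finite net has a long history; see \citet{YB99} and its references. Our analysis of least squares is the standard finite-class argument, in the manner of \citet{Barron91} and \citet{Zhang06}. The lower bound without attack is due to \citet{Stone82}. For completeness we include its usual proof by Assouad's method \citep[Chapter~2]{Tsybakov09}.

\emph{Interpolation of noise.} Attacks that move a test input to a noisy training point were studied for classification by \citet{BHM18}, \citet{SDKT21} and \citet{PS22}. We keep two ideas of \citet{PY26} unchanged: testing interpolators against the zero function, and turning a base estimator into an interpolator by soft-thresholding its residuals.

\subsection{Outline}

Section~\ref{sec:setup} fixes the model and notation. Section~\ref{sec:main} states the minimax bounds and then the phase transitions. Section~\ref{sec:disc} comments on the scope of the argument. All proofs are in the Appendix, and the proof of \eqref{eq:intro} consists of Sections~\ref{app:lower} and~\ref{app:upper}.

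\section{Problem setup}\label{sec:setup}

\subsection{Basic settings}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with
\[
Y=f^*(X)+\xi,\qquad X\in\cX\triangleq[0,1]^d .
\]
Fix $\sigma>0$. The errors are called \emph{sub-Gaussian} if $\E(e^{\theta\xi}\mid X)\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. This implies $\E(\xi\mid X)=0$ and $\PP(|\xi|>u\mid X)\le2e^{-u^2/(2\sigma^2)}$ for $u\ge0$. The errors are called \emph{Gaussian} if $\xi\sim N(0,\sigma^2)$ independently of $X$. The next assumption is in force throughout.

\begin{assumption}\label{ass:density}
The unknown law $\PP_X$ of $X$ has a Lebesgue density on $\cX$ with values in $[\underline\mu,\bar\mu]\subset(0,\infty)$.
\end{assumption}

\begin{definition}
Let $\beta,L>0$ and $b=\lceil\beta\rceil-1$. The H\"older ball $\cH=\cH(\beta,L)$ is the set of $f:\cX\to\mathbb R$ with
\[
\max_{|\nu|\le b}\sup_x|D^\nu f(x)|+\max_{|\nu|=b}\sup_{x\ne z}\frac{|D^\nu f(x)-D^\nu f(z)|}{\|x-z\|_2^{\beta-b}}\le L .
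\]
\end{definition}

Fix $1\le p\le\infty$, and write
\[
\alpha\triangleq1\wedge\beta,\qquad \eps_n\triangleq n^{-\frac{\beta}{2\beta+d}},\qquad \|h\|_X^2\triangleq\int h^2\,d\PP_X,\qquad B(x,s)\triangleq\{z\in\cX:\|z-x\|_p\le s\}.
\]
All radii are bounded by an arbitrary fixed constant. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on that bound, on $\beta,L,d,\sigma,\underline\mu,\bar\mu$, and on constants named in a hypothesis. They do not depend on $n$, the radii or $\delta$. A maximum over the empty set is zero.

By the definition when $\beta\le1$, and by the mean value theorem when $\beta>1$,
\begin{equation}\label{eq:modulus}
|f(z)-f(x)|\le dLs^\alpha\qquad\text{for all }f\in\cH\text{ and }z\in B(x,s).
\end{equation}
We also use the entropy bound of \citet{KT59}; see Theorem~2.7.1 of \citet{vdVW96}. For every $\eps>0$ there is a finite set $\cG\subset\cH$, called an $\eps$-net, such that
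\begin{equation}\label{eq:entropy}
\sup_{f\in\cH}\min_{g\in\cG}\|f-g\|_\infty\le\eps\qquad\text{and}\qquad\log|\cG|\le C(\beta,L,d)\,\eps^{-d/\beta}.
\end{equation}
(To place the net inside $\cH$, pick a member of $\cH$ from each ball of a minimal $\eps/2$-cover.)

\subsection{Adversarial risks}

An estimator $\tilde f$ is a jointly measurable function of the input and the sample. Its risk under an attack of radius $r\ge0$ is
\[
R_r(\tilde f,f^*)\triangleq\E\sup_{z\in B(X,r)}[\tilde f(z)-f^*(X)]^2,
\]
where $X$ is independent of the sample. Probability spaces are completed, so such suprema are measurable. The risk is nondecreasing in $r$, and $R_0(\tilde f,f^*)=\E\|\tilde f-f^*\|_X^2$.

\subsection{Interpolating estimator}

For $\delta\ge0$, let $\cI(\delta)$ be the set of estimators with $|\tilde f(X_i)-Y_i|\le\delta$ for every $i$. We ignore the null event that two training inputs coincide. The quantity to be determined is
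\[
V(\delta,r)\triangleq\inf_{\tilde f\in\cI(\delta)}\sup_{f^*\in\cH}R_r(\tilde f,f^*).
\]
The last term of \eqref{eq:intro} is denoted by
\[
\Gamma(\delta,r)\triangleq\int_{\cX}\E M(x,r)^2\,dx,\qquad\text{where}\quad M(x,r)\triangleq\max_{i:X_i\in B(x,r)}(|\xi_i|-\delta)_+ .
\]
Assumption~\ref{ass:density} gives $\E M(X,r)^2\asymp\Gamma(\delta,r)$.

\section{Main results}\label{sec:main}

The theorems and examples carry the same numbers as their counterparts in \citet{PY26}.

\subsection{Minimax rates}

\begin{theorem}[Lower bound]\label{thm:lower}
For Gaussian errors, $V(\delta,r)\gtrsim r^{2\alpha}+\eps_n^2+\Gamma(\delta,r)$.
\end{theorem}

Interpolators that attain this bound are built in two steps.

\begin{description}
\item[Step 1:] Fix a net $\cG\subset\cH$ satisfying \eqref{eq:entropy} with $\eps=\eps_n$. Breaking ties in a fixed order, set
\begin{equation}\label{eq:ls}
\hat f\triangleq\argmin_{g\in\cG}\sum_{i=1}^n[Y_i-g(X_i)]^2 .
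\end{equation}
\item[Step 2:] Let $\Delta_i\triangleq\operatorname{sgn}(Y_i-\hat f(X_i))\,(|Y_i-\hat f(X_i)|-\delta)_+$ be the smallest change that brings $\hat f(X_i)$ within $\delta$ of $Y_i$. Given a radius $\tau\ge0$, let $\hat f_{\delta,\tau}$ be any estimator such that, for all $i$ and all $z\in\cX$,
\begin{equation}\label{eq:step2}
\hat f_{\delta,\tau}(X_i)=\hat f(X_i)+\Delta_i,\qquad|\hat f_{\delta,\tau}(z)-\hat f(z)|\le\max_{j:X_j\in B(z,\tau)}|\Delta_j| .
\end{equation}
\end{description}

Step~2 describes the same family of modifications as in \citet{PY26}, and its output lies in $\cI(\delta)$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let the errors be sub-Gaussian, and put $s=r+\tau$.
\begin{itemize}
\item[(i)] The estimator \eqref{eq:ls} satisfies
\begin{equation}\label{eq:local}
\sup_{f^*\in\cH}\E\sup_{z\in B(X,s)}[\hat f(z)-f^*(z)]^2\lesssim s^{2\alpha}+\eps_n^2 .
\end{equation}
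\item[(ii)] If Step 2 is applied to any estimator $\hat f$ satisfying \eqref{eq:local}, then
\[
\sup_{f^*\in\cH}R_r(\hat f_{\delta,\tau},f^*)\lesssim s^{2\alpha}+\eps_n^2+\Gamma(\delta,s).
\]
\end{itemize}
\end{theorem}

\citet{PY26} ask the base estimator to satisfy \eqref{eq:local} at every fixed center $x$, with $s^{2\beta}$ in place of $s^{2\alpha}$. Their condition implies ours, so part~(ii) contains their upper bound. The weaker condition is what makes part~(i) easy.

\begin{example}[Correction at the training inputs only]\label{ex:simple}
For $\tau=0$, \eqref{eq:step2} defines the estimator $\hat f_{\delta,0}=\hat f+\sum_i\Delta_i1_{\{X_i\}}$, which depends on neither $r$ nor $p$. Its risk bound matches Theorem~\ref{thm:lower}. Thus, for Gaussian errors,
\begin{equation}\label{eq:rate}
V(\delta,r)\asymp r^{2(1\wedge\beta)}+n^{-\frac{2\beta}{2\beta+d}}+\Gamma(\delta,r),
\end{equation}
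which is \eqref{eq:intro}. The upper bound holds for all sub-Gaussian errors.
\end{example}

\begin{example}[Correction on small neighborhoods]\label{ex:shrink}
Let the errors be sub-Gaussian and independent of the inputs. If $\tau^{2\alpha}+n\tau^d\lesssim\eps_n^2$, then the worst-case risk of every $\hat f_{\delta,\tau}$ is also at most a constant times the right side of \eqref{eq:rate}; see Section~\ref{app:example}.
\end{example}

\subsection{Phase transitions}

It remains to evaluate $\Gamma$. All regimes are read off from one formula.

\begin{lemma}\label{lem:tail}
Let $Q$ be a nonincreasing function with $\PP(|\xi|>u\mid X)\le Q(u)$ for all $u\ge0$. Then
\begin{equation}\label{eq:tail}
\Gamma(\delta,r)\lesssim\int_0^\infty u\min\{1,\,nr^dQ(\delta+u)\}\,du .
\end{equation}
If $\xi$ is independent of $X$ and $Q(u)=\PP(|\xi|>u)$, then \eqref{eq:tail} holds with $\asymp$.
\end{lemma}

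\begin{theorem}[Low interpolation regime]\label{thm:low}
For sub-Gaussian errors, $\Gamma(\delta,r)\lesssim nr^de^{-\delta^2/(2\sigma^2)}$. In particular, suppose that $nr^d\le cn^\gamma$ and $\delta^2\ge2\sigma^2(\frac{2\beta}{2\beta+d}+\gamma)\log n$, where $c>0$ and $0<\gamma\le1$. Then $\Gamma(\delta,r)\lesssim\eps_n^2$ and $V(\delta,r)\lesssim r^{2\alpha}+\eps_n^2$. For Gaussian errors the last bound is the exact order.
\end{theorem}

The choice $\gamma=1$ covers every bounded $r$. A tolerance equal to a large multiple of $\sqrt{\log n}$ therefore costs nothing in rate. The next result treats smaller tolerances.

\begin{theorem}[Moderate interpolation regime]\label{thm:moderate}
Let the errors be Gaussian and put $\kappa(\delta)\triangleq(1+\delta)^{-3}e^{-\delta^2/(2\sigma^2)}$. For all $\delta\ge0$,
\begin{equation}\label{eq:kappa}
\kappa(\delta)\min(nr^d,1)\lesssim\Gamma(\delta,r)\lesssim\kappa(\delta)\,nr^d .
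\end{equation}
In particular, let $n\ge2$ and $\delta\le C_2(\log n)^t$, where $C_2>0$ and $0<t<1/2$. With $\rho_n\triangleq\exp[-C_2^2(\log n)^{2t}/(2\sigma^2)]$,
\begin{equation}\label{eq:moderate}
V(\delta,r)\gtrsim r^{2\alpha}+\eps_n^2+(\log n)^{-3t}\rho_n\min(nr^d,1).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:correction}
Theorem~4 of \citet{PY26} states \eqref{eq:moderate} without the factor $(\log n)^{-3t}$. The factor cannot be removed. Indeed, for $\delta=C_2(\log n)^t$ and $r=n^{-1/d}$, \eqref{eq:rate} and \eqref{eq:kappa} give $V(\delta,r)\asymp(\log n)^{-3t}\rho_n=o(\rho_n)$. The discrepancy comes from their closed form for $\E(|\xi|-\delta)_+^2$, in which $(\delta+\sigma)^2$ should be $\delta^2+\sigma^2$. Their bound is valid if the constant in $\rho_n$ is replaced by any constant larger than $C_2$. Their conclusion, that no polynomial rate is possible when $r\gtrsim n^{-1/d}$, is unchanged.
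\end{remark}

\begin{theorem}[High interpolation regime]\label{thm:high}
Let the errors be Gaussian and $0\le\delta\le C_3\sigma$, where $C_3>0$ is any constant. Then $\Gamma(\delta,r)\asymp\log(1+nr^d)$, and hence
\[
V(\delta,r)\asymp r^{2\alpha}+\eps_n^2+\log(1+nr^d).
\]
\end{theorem}

The last term has the order $nr^d$ when $nr^d\to0$, and it stays away from zero when $nr^d\gtrsim1$. Moreover, $V(\delta,r)\asymp\log(nr^d)$ as soon as $nr^d\ge2$. These are the three cases of \citet{PY26}, who obtained the third for $nr^d$ above a multiple of $\log n$. The growth of this term with $n$ is what they call the curse of sample size.

\section{Discussion}\label{sec:disc}

The upper bound uses two properties of $\cH$ besides boundedness. Its entropy gives the term $\eps_n^2$, and its modulus of continuity gives the term $r^{2\alpha}$. The two can be handled separately because the base estimator has the same modulus of continuity as the truth. The remaining term $\Gamma$ does not involve the function class.

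The estimator \eqref{eq:ls} uses $\beta$ and $L$ and searches a very large set, so it serves to identify the rate and is not meant for computation. The proof applies equally to any estimator that has ordinary risk $O(\eps_n^2)$ and obeys \eqref{eq:modulus} with a fixed constant. We have not addressed adaptation to an unknown $\beta$.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to bound $V(\delta,r)$ below by each of the three terms separately.

\paragraph{The interpolation term.} Take $f^*=0$. Every $\tilde f\in\cI(\delta)$ has $|\tilde f(X_i)|\ge(|\xi_i|-\delta)_+$. Hence $R_r(\tilde f,0)\ge\E M(X,r)^2\ge\underline\mu\,\Gamma(\delta,r)$.

\paragraph{The attack term.} Since the risk is monotone in $r$ and $r$ is bounded, we may assume $0<r\le1/4$. For any estimator $\tilde f$, let $\ell(x)=\sup_{z\in B(x,r)}[\tilde f(z)-f^*(x)]^2$. Put $v=(r,0,\dots,0)$ and $S=[\frac14,\frac34]\times[0,1]^{d-1}$. For $z\in S$, the adversary can move both $z+v$ and $z-v$ to $z$, so
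\[
\ell(z+v)+\ell(z-v)\ge\tfrac12[f^*(z+v)-f^*(z-v)]^2 .
\]
Integrating over $S$ and taking expectations gives
\[
R_r(\tilde f,f^*)\ge\frac{\underline\mu}{4}\int_S[f^*(z+v)-f^*(z-v)]^2\,dz .
\]
If $\beta>1$, take $f^*(x)=Lx_1$, for which the difference equals $2Lr$. If $\beta\le1$, take $f^*(x)=\frac L3r^\beta\sin(x_1/r)$, which lies in $\cH$ because $|\sin y-\sin y'|\le2|y-y'|^\beta$. The difference is then $\frac{2L}3\sin(1)\,r^\beta\cos(z_1/r)$, and $\int_S\cos^2(z_1/r)\,dz\ge\frac14-\frac r2\ge\frac18$. In both cases $R_r(\tilde f,f^*)\gtrsim r^{2\alpha}$.

\paragraph{The sampling term.} As $R_r\ge R_0$, this is the classical bound, whose proof we recall. Let $k=\lceil n^{1/(2\beta+d)}\rceil$, and let $\varphi\ne0$ be a smooth function with compact support in $(0,1)^d$. The bumps $\varphi_j(x)=k^{-\beta}\varphi(kx-j)$, $j\in\{0,\dots,k-1\}^d$, are supported in disjoint cubes, and $\|\varphi_j\|_X^2\asymp k^{-2\beta-d}\le1/n$. The rescaling $F\mapsto k^{-\beta}F(k\,\cdot)$ does not increase the H\"older norm. After multiplying $\varphi$ by a small constant independent of $n$, we therefore have $f_\omega=\sum_j\omega_j\varphi_j\in\cH$ for all signs $\omega_j=\pm1$, and also $2n\|\varphi_j\|_X^2/\sigma^2\le1/2$.

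The last quantity is the Kullback--Leibler divergence between the laws $P,P'$ of the sample under two sign vectors that differ only at $j$. Pinsker's inequality gives $\int\min(dP,dP')\ge1/2$. For every sample, the squared $L_2(\PP_X)$-distances on the $j$th cube from $\tilde f$ to $\varphi_j$ and to $-\varphi_j$ sum to at least $2\|\varphi_j\|_X^2$. The two risks on that cube thus sum to at least $\|\varphi_j\|_X^2$. Averaging over $\omega$ and summing over $j$, we get
\[
\max_\omega R_0(\tilde f,f_\omega)\ge\frac12\sum_j\|\varphi_j\|_X^2\gtrsim k^{-2\beta}\gtrsim\eps_n^2 . \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $f^*\in\cH$ and write $A(x)=\sup_{z\in B(x,s)}|\hat f(z)-f^*(z)|$.

\paragraph{Part (i).} Both $\hat f$ and $f^*$ lie in $\cH$, so \eqref{eq:modulus} gives
\[
A(x)\le|\hat f(x)-f^*(x)|+2dLs^\alpha .
\]
It is therefore enough to show that $\E\|\hat f-f^*\|_X^2\lesssim\eps_n^2$. For $g\in\cG$ and $h=g-f^*$, define
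\[
W(g)=\sum_{i=1}^n\big\{[Y_i-g(X_i)]^2-\xi_i^2\big\}=\sum_{i=1}^n\big[h(X_i)^2-2\xi_ih(X_i)\big],\qquad U(g)=\frac n4\|h\|_X^2-W(g).
\]
Let $\eta=1/(4\sigma^2+2L^2)$. Then $2\eta\sigma^2\le1/2$, and $\eta h^2/2\le1$ because $|h|\le2L$. Conditioning on $X$, and then using $e^{-y}\le1-y/2$ on $[0,1]$, we obtain
\[
\E e^{-\eta[h(X)^2-2\xi h(X)]}\le\E e^{-\eta h(X)^2/2}\le1-\frac\eta4\|h\|_X^2\le e^{-\eta\|h\|_X^2/4}.
\]
By independence, $\E e^{\eta U(g)}\le1$ for each $g\in\cG$. Jensen's inequality now yields
\[
\eta\,\E U(\hat f)\le\log\sum_{g\in\cG}\E e^{\eta U(g)}\le\log|\cG|\lesssim\eps_n^{-d/\beta}=n\eps_n^2 .
\]
Choose $g_0\in\cG$ with $\|g_0-f^*\|_\infty\le\eps_n$. Since $\hat f$ minimizes $W$, we have $\E W(\hat f)\le\E W(g_0)=n\|g_0-f^*\|_X^2\le n\eps_n^2$. Hence $\frac n4\E\|\hat f-f^*\|_X^2=\E U(\hat f)+\E W(\hat f)\lesssim n\eps_n^2$.

\paragraph{Part (ii).} Let $z\in B(x,r)$. Any $X_j\in B(z,\tau)$ lies in $B(x,s)$, and so
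\[
|\Delta_j|\le(|\xi_j|-\delta)_++|\hat f(X_j)-f^*(X_j)|\le M(x,s)+A(x).
\]
By \eqref{eq:step2} and \eqref{eq:modulus},
\begin{align*}
|\hat f_{\delta,\tau}(z)-f^*(x)|&\le|\hat f_{\delta,\tau}(z)-\hat f(z)|+|\hat f(z)-f^*(z)|+|f^*(z)-f^*(x)|\\
&\le M(x,s)+2A(x)+dLs^\alpha .
\end{align*}
The last line does not depend on $z$. Square it, set $x=X$, take expectations and apply \eqref{eq:local}. \qed

\section{Proof of Lemma~\ref{lem:tail}}

The set $B(x,r)$ lies in a cube of side $2r$, and it contains a cube of side $\min(r/d,1/2)$ with a corner at $x$. Hence $\PP\{X\in B(x,r)\}\asymp r^d$ uniformly in $x\in\cX$.

For $u>0$, let $q=\PP\{X\in B(x,r),\ |\xi|>\delta+u\}$. Then $q\lesssim r^dQ(\delta+u)$, with $\asymp$ under the second hypothesis of the lemma. We have $M(x,r)>u$ exactly when at least one of the $n$ independent pairs $(X_i,\xi_i)$ falls in this event. Therefore
\[
\PP\{M(x,r)>u\}=1-(1-q)^n\asymp\min(1,nq),
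\]
where we used $\frac12\min(1,nq)\le1-e^{-nq}\le1-(1-q)^n\le\min(1,nq)$. Insert this in $\E M(x,r)^2=\int_0^\infty2u\,\PP\{M(x,r)>u\}\,du$ and integrate over $x$. \qed

\section{Proofs of Theorems~\ref{thm:low}--\ref{thm:high}}

Write $m=nr^d$. By Example~\ref{ex:simple}, only the statements about $\Gamma$ need proof.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Lemma~\ref{lem:tail} with $Q(u)=2e^{-u^2/(2\sigma^2)}$ gives
\[
\Gamma(\delta,r)\lesssim m\int_0^\infty ue^{-(\delta^2+u^2)/(2\sigma^2)}\,du=\sigma^2me^{-\delta^2/(2\sigma^2)} .
\]
Under the stated conditions on $r$ and $\delta$, the right side is at most $c\sigma^2\eps_n^2$.
\end{proof}

In the next two proofs $Q(u)=\PP(|\xi|>u)$ is the Gaussian tail, so \eqref{eq:tail} holds with $\asymp$.

\begin{proof}[Proof of Theorem~\ref{thm:moderate}]
We have $\min(m,1)\,Q\le\min(1,mQ)\le mQ$, and
\[
\int_0^\infty2uQ(\delta+u)\,du=\E(|\xi|-\delta)_+^2=\frac{2e^{-\delta^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\int_0^\infty u^2e^{-(2\delta u+u^2)/(2\sigma^2)}\,du .
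\]
The last integral has the order $(1+\delta)^{-3}$. For the lower bound, restrict it to $u\le1/(1+\delta)$, where $2\delta u+u^2\le3$. For the upper bound, drop $2\delta u$ from the exponent if $\delta\le1$, and drop $u^2$ from it if $\delta>1$. This proves \eqref{eq:kappa}. Since $\kappa$ is decreasing, \eqref{eq:moderate} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
For $u\ge0$,
\[
e^{-u^2/\sigma^2}\lesssim Q(\delta+u)\le2e^{-u^2/(2\sigma^2)} .
\]
For the first inequality, integrate the density of $\xi$ over $[\delta+u,\delta+u+\sigma]$ and use $(\delta+u+\sigma)^2\le2u^2+2(C_3+1)^2\sigma^2$. Also, $\min(1,y)\asymp y/(1+y)$ for $y\ge0$, so for $a>0$,
\[
\int_0^\infty u\min(1,me^{-au^2})\,du\asymp\int_0^\infty\frac{u\,me^{-au^2}}{1+me^{-au^2}}\,du=\frac{\log(1+m)}{2a}.
\]
Take $a=1/\sigma^2$ for the lower bound on $\Gamma$ and $a=1/(2\sigma^2)$ for the upper bound.
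\end{proof}

\section{Proof of Example~\ref{ex:shrink}}\label{app:example}

We have $(r+\tau)^d\le2^d(r^d+\tau^d)$, and $y\mapsto\min(1,y)$ is subadditive on $[0,\infty)$. Lemma~\ref{lem:tail} and Theorem~\ref{thm:low} therefore give
\[
\Gamma(\delta,r+\tau)\lesssim\Gamma(\delta,r)+\Gamma(\delta,\tau)\lesssim\Gamma(\delta,r)+n\tau^d .
\]
Since also $(r+\tau)^{2\alpha}\lesssim r^{2\alpha}+\tau^{2\alpha}$, the claim follows from Theorem~\ref{thm:upper}. \qed

\end{document}
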